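# The Critical Entropy of Robust Model-Agnostic Watermarking

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a statistical watermark can be both model-agnostic and robust to a user who may replace every token by a neighbor in a fixed graph $G$, such as a synonym graph. Huang et al. (2023) analyzed the two requirements separately and found that hiding the model from the detector costs at most $1/e$ in Type II error. We show that imposing both creates a phase transition at a *critical entropy* $h^*(G)$, the value of a single-token linear program. Let $h$ be the entropy per token that a robust watermark can use when the detector knows the model. If $h<h^*$, no text length suffices for a model-agnostic watermark. If $h>h^*>0$, then $\Theta((h-h^*)^{-2}\ln(1/\alpha))$ tokens are necessary and sufficient at level $\alpha$, under arbitrary dependence between tokens. The critical entropy vanishes exactly when each component of $G$ can be rewritten to a single token. For these graphs the $1/e$ bound persists, and for all others the minimax loss tends to its largest possible value $1-\alpha$. On random regular graphs with $D$ replacements per token, $h^*=\ln D-O(1)$. We also find the exact Type I error exponent for independent tokens.

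## 1 Introduction

Text from a language model usually reaches a detector without its prompt, and often after editing. A useful watermark should therefore preserve the output distribution, be detectable without the model, and survive edits (Kuditipudi et al., 2023).

Huang et al. (2023) made these requirements precise by treating a watermark as a coupling of the text with a random rejection region. They found that hiding the model is cheap: it adds at most $1/e$ to the Type II error, and order $h^{-1}\ln(1/h)$ i.i.d. tokens of entropy $h$ still suffice. They also found the uniformly most powerful (UMP) robust watermark through a linear program on a perturbation graph. That watermark needs a detector that knows the model.

We ask how far their model-agnostic guarantees extend to their robust setting, and answer the question for every perturbation graph that acts token by token. Our contributions are the following.

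- **An entropy threshold.** We identify a critical entropy $h^*(G)$. Below it, there are models on which the robust UMP watermark has exponentially small errors, while every model-agnostic watermark does no better on average than ignoring the text (Theorem 3.1).
- **Matching rates above the threshold.** For $h>h^*$, one model-agnostic watermark works for all models of entropy $h$. When $h^*>0$, the optimal number of tokens has order $(h-h^*)^{-2}\ln(1/\alpha)$ (Theorem 3.3 and Corollary 3.4). For independent tokens we obtain the exact exponent (Theorem 3.7).
- **A classification of graphs.** The minimax Type II error loss either stays at most $1/e$ or tends to $1-\alpha$, and a simple property of $G$ decides which (Theorem 4.1). We determine $h^*$ up to an additive constant on near-optimal expanders (Theorem 4.2).
- **An attack without the key.** Against token-by-token generators, a user attains the lower bound with polynomially many detector queries (Theorem 5.1).

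### 1.1 Related works

The closest work is Huang et al. (2023), whose definitions we adopt. He et al. (2024, 2026) optimize the key distribution and the detector jointly, and the first paper also treats semantic-invariant attacks. Their optimal key distributions adapt to the model, so they are model-aware in our terminology. Tsur et al. (2025) study minimax single-token couplings. Lattimore (2026) proves nearly matching bounds for sequential model-agnostic schemes without edits. We share with that paper the device of drawing the next-token distributions i.i.d. Li et al. (2024) find detection boundaries for the Gumbel watermark under a mixture model of edits.

Robust constructions include those of Christ and Gunn (2024), Golowich and Moitra (2024), and Mazor et al. (2026). On the negative side, Zhang et al. (2023) remove watermarks by a long random walk, and Francati et al. (2025) prove a sharp limit of $1-1/k$ on the tolerable corruption rate over $k$ symbols. Both impossibility results apply even if the detector knows the prompt. The obstruction studied here disappears when the detector knows the model.

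Our problem is related to coding with side information at the encoder (Gel'fand and Pinsker, 1980; Moulin and O'Sullivan, 2003; Fridrich et al., 2005). The constraints defining $h^*$ combine inequalities for selections from random sets (Artstein, 1983) with a transport condition. They play a role like symmetrizability in Csiszár and Narayan (1988) and source indistinguishability in Barni and Tondi (2016). Our proofs borrow the use of Strassen's theorem from Huang et al. (2023), the semigroup argument of Gross (1975), and the duality for convex corners of Csiszár et al. (1990).

### 1.2 Notation

The vocabulary $V$ has size $k\ge2$, and $\Omega=V^n$. We write $\Delta(V)$ for the distributions on $V$, $(t)_+=\max\{t,0\}$, and $w(U)=\sum_{x\in U}w(x)$. A maximum over the empty set is $0$.

The directed graph $G$ on $V$ contains all loops. Let $out(x)$ and $in(z)$ be its out- and in-neighborhoods. For strings, put $out(x)=\prod_i out(x_i)$ and $in(z)=\prod_i in(z_i)$. For sets, put $out(A)=\bigcup_{x\in A}out(x)$. Thus $z\in out(A)$ if and only if $A$ meets $in(z)$.

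On either $V$ or $\Omega$, a *packing* is a function $w\ge0$ with $w(in(z))\le1$ for all $z$. A *coverage function* has the form

$$\phi(U)=\sum_{A\neq\emptyset}\lambda_A\,\mathbf 1\{A\cap U\ne\emptyset\},\qquad\lambda_A\ge0 .$$

It is *admissible* if $\phi(in(z))\le1$ for all $z$. For $\phi$ on $V$, the coverage function $\phi^{\otimes n}$ gives weight $\prod_i\lambda_{A_i}$ to $A_1\times\dots\times A_n$.

## 2 Robust Model-Agnostic Watermarking as a Testing Problem

We combine the model-agnostic and robust problems of Huang et al. (2023).

**Problem 2.1 (Robust model-agnostic watermarking).** A model-agnostic watermark of level $\alpha\in(0,1)$ consists of:

- the law $\eta$ of a random region $R\subset\Omega$ with $\mathbb P(z\in R)\le\alpha$ for every $z\in\Omega$;
- for each model $\rho\in\Delta(\Omega)$, a coupling $\mathcal P_\rho$ of $X\sim\rho$ with $R\sim\eta$.

The user may replace $X$ by any string in $out(X)$, so the Type II error is $\beta(\mathcal P_\rho)=\mathbb P(out(X)\not\subset R)$.

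If $\eta$ may depend on $\rho$, we call the watermark *model-aware*. The least model-aware Type II error $\beta^*_\alpha(\rho)$ is given by the linear program of Huang et al.:

$$1-\beta^*_\alpha(\rho)=\max\{v(\Omega):\ 0\le v\le\rho,\ \ v(in(z))\le\alpha\ \ \forall z\}.\tag{1}$$

Indeed, any watermark yields the feasible point $v(x)=\mathbb P(X=x,\ out(x)\subset R)$. Conversely, given $v$, take $R=out(X)$ with probability $v(X)/\rho(X)$ and $R=\emptyset$ otherwise. (Their printed program has an additional normalization constraint, which this argument shows should be omitted.)

**Definition 2.2 (Robust entropy).** The models with robust entropy at least $h$ per token are

$$\mathcal Q_n^h=\{\rho\in\Delta(\Omega):\ \rho(in(z))\le e^{-nh}\ \ \forall z\}.$$

Let $\beta_n(h,\alpha)$ be the infimum of $\sup_{\rho\in\mathcal Q_n^h}\beta(\mathcal P_\rho)$ over model-agnostic watermarks of level $\alpha$. Let $n_{\rm rob}(h,\alpha,\beta)$ be the least $n$ with $\beta_n(h,\alpha)\le\beta$.

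By (1), $\mathcal Q_n^h$ consists exactly of the models whose robust UMP watermark of level $e^{-nh}$ never misses. In particular, $h$ already discounts the randomness that the user can erase.

**Remark 2.3 (Each requirement alone).** On $\mathcal Q_n^h$, a robust model-aware watermark needs at most $\lceil h^{-1}\ln(1/\alpha)\rceil$ tokens. A model-agnostic watermark facing no edits needs at most $\lceil h^{-1}(\ln(1/\alpha)+\ln\ln(1/\beta))\rceil$ tokens for $\beta\le 1/e$, by Theorem 4.1(i) for the graph with only loops. The extra factor $\ln(1/h)$ in Huang et al. comes from measuring Shannon entropy instead of min-entropy.

For nonempty $B\subset V$, define

$$f(B)=\ln\max\{w(B):\ w\text{ is a packing on }V\},\qquad h_{\max}=f(V).$$

Then $0\le f(B)\le\ln|B|$. Moreover, $f(B)=0$ if and only if $B\subset in(z)$ for some $z$, since otherwise $\mathbf 1_B/(|B|-1)$ is a packing. Restricting an optimal packing to $B$ and normalizing gives a distribution $T_B$ on $B$ with

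$$T_B(in(z))\le e^{-f(B)}\quad\text{for all }z.\tag{2}$$

Hence $\mathcal Q_n^h$ is nonempty for $h\le h_{\max}$.

**Definition 2.4 (Critical entropy).** Let $\pi$ range over distributions on the nonempty subsets of $V$, and let $\mu$ range over $\Delta(V)$. Define

$$h^*=\max_{\pi,\mu}\ \sum_B\pi(B)f(B)\quad\text{s.t.}\quad\sum_{B:\,B\cap A\ne\emptyset}\pi(B)\le\mu(out(A))\quad\forall A\subset V.\tag{3}$$

The pair $(\delta_{\{x\}},\delta_x)$ is feasible, so $h^*\ge0$. Attaching a multiplier $\lambda_A$ to each constraint, linear programming duality gives

$$h^*=\min_{\psi\text{ coverage}}\ \max_{B\ne\emptyset,\ z\in V}\ \big[f(B)-\psi(B)+\psi(in(z))\big].\tag{4}$$

**Remark 2.5 (Interpretation).** Think of $B\sim\pi$ as the set of tokens that the model allows at one position. By Hall's theorem, the constraints in (3) ensure that however the provider selects a token from $B$, the user can move it along an edge so that the result has law $\mu$. In the dual, the sets $A$ act as green lists in the sense of Kirchenbauer et al. (2023).

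### 2.1 Examples

**Example 2.6 (Synonym classes).** Let $G$ be a disjoint union of cliques, and let $\psi(B)$ count the cliques that meet $B$. Then $f(B)\le\ln\psi(B)\le\psi(B)-1$, so (4) gives $h^*=0$.

**Example 2.7 (A chain of four synonyms).** Let $G$ be the undirected path $a-b-c-d$ with loops. Then $f(B)=\ln2$ if $\{a,d\}\subset B$, and $f(B)=0$ otherwise. Since $out(a)$ and $out(d)$ are disjoint, (3) forces $\pi\{B\supset\{a,d\}\}\le1/2$. Equality holds when $\pi$ is uniform on the two sets $\{a,d\}$ and $\{b\}$, and $\mu$ is uniform on $\{b,c\}$. Thus

$$h^*=\tfrac12\ln2=\tfrac12h_{\max}.$$

Here the user can never hide whether the provider chose $a$ or $d$. However, each forced token $b$ can be made to look like either choice, and the detector does not know which positions were forced.

## 3 Statistical Limit of Robust Model-Agnostic Watermarking

### 3.1 Rates below and near the critical entropy

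Fix an optimal pair $(\pi,\mu)$ in (3). The *critical ensemble* is the random model $\rho=T_{B_1}\otimes\dots\otimes T_{B_n}$, where $B_1,\dots,B_n$ are i.i.d. with law $\pi$.

**Theorem 3.1.** *Suppose $h^*>0$.*

*(i) On the critical ensemble, every model-agnostic watermark of level $\alpha$ satisfies*

$$\mathbb E\,\beta(\mathcal P_\rho)\ge1-\alpha\qquad\text{for every }n.$$

*Moreover, $\mathbb P(\rho\notin\mathcal Q_n^h)\le\exp(-2n(h^*-h)^2/\ln^2k)$ for $h<h^*$.*

*(ii) There is a constant $C$, depending only on $G$, such that for all $n$, $\alpha$ and $0\le h\le h_{\max}$,*

$$1-\beta_n(h,\alpha)\le C\alpha\exp\big(Cn(h-h^*)_+^2\big).$$

The proof, in Appendix A, shows that the constraints in (3) tensorize. They therefore bind even a provider who sees the whole model in advance and codes across positions.

**Remark 3.2 (Distortion).** The proof uses only that $X$ lies in the support of $\rho$. The theorem thus also covers arbitrarily biased watermarks that never emit a string of probability zero.

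### 3.2 Rates above the critical entropy

The next result shows that (3) is the only obstruction. It makes no assumption on the dependence between tokens.

**Theorem 3.3.** *For every $G$ there is a constant $C'$ with the following property. For all $n$, $\alpha$ and $h^*<h\le h_{\max}$, some model-agnostic watermark of level $\alpha$ satisfies*

$$\beta(\mathcal P_\rho)\le\beta^*_{e^{-nh}}(\rho)+\exp\Big(-\alpha\,e^{n(h-h^*)^2/C'}\Big)\qquad\text{for all }\rho\in\Delta(\Omega).$$

The rejection region is the out-neighborhood of a random union of product sets. Each product set restricts a random collection of positions to green lists from (4). The proof is in Appendix B.

**Corollary 3.4.** *Suppose $h^*>0$. There is $\alpha_0>0$ such that for $\alpha\le\alpha_0$ and $e^{-1/\alpha}\le\beta\le1/2$,*

$$n_{\rm rob}(h,\alpha,\beta)=\begin{cases}\infty,&0\le h\le h^*,\\[4pt]\Theta\left(\dfrac{\ln(1/\alpha)}{(h-h^*)^2}\right),&h^*<h\le h_{\max}.\end{cases}$$

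*Both $\alpha_0$ and the implied constants depend only on $G$.*

*Proof.* Take $C\ge1$ and $\alpha_0=(2C)^{-2}$. If $\beta_n(h,\alpha)\le1/2$, then Theorem 3.1(ii) gives $Cn(h-h^*)_+^2\ge\frac12\ln(1/\alpha)$. Conversely, if $h>h^*$ and $n(h-h^*)^2\ge2C'\ln(1/\alpha)$, then Theorem 3.3 gives $\beta_n(h,\alpha)\le e^{-1/\alpha}$. ∎

**Remark 3.5 (Comparison with previous rates).** Huang et al. improved the dependence on entropy from $h^{-2}$ to nearly $h^{-1}$. When $h^*>0$, no robust watermark admits such an improvement. The dependence is inverse quadratic, and only the entropy in excess of $h^*$ counts.

**Remark 3.6 (Why i.i.d. models hide the threshold).** Suppose $\rho=\rho_0^{\otimes n}\in\mathcal Q_n^h$ with $h>0$. Rounding $e^{h/2}\rho_0$ up to a grid of mesh $(1-e^{-h/2})/k$ gives one of $M$ packings, where $M$ does not depend on $n$. Lemma B.1, applied to the average of their $n$-th tensor powers, gives Type II error at most $\exp(-\alpha e^{nh/2}/M)$. The threshold therefore arises from next-token distributions that vary with position.

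### 3.3 Exact rates for independent tokens

Let $\Pi$ be a finitely supported distribution on $\Delta(V)$, and let $\rho=T_1\otimes\dots\otimes T_n$ with $T_i$ i.i.d. from $\Pi$. Define

$$\mathcal E(\Pi)=\max\ \sum_T\Pi(T)\sum_xT(x)\ln\frac{w_T(x)}{T(x)}.\tag{5}$$

The maximum is over admissible coverage functions $\phi$ on $V$ and functions $w_T\ge0$ with $w_T(B)\le\phi(B)$ for all $B\subset V$.

**Theorem 3.7.** *Fix $r>0$. As $n\to\infty$, the infimum of $\mathbb E\,\beta(\mathcal P_\rho)$ over model-agnostic watermarks of level $e^{-nr}$ tends to $0$ if $r<\mathcal E(\Pi)$, and to $1$ if $r>\mathcal E(\Pi)$.*

The proof is in Appendix C.

**Example 3.8.** In Example 2.7, let each position be uniform on $\{a,d\}$ with probability $p$ and forced to $b$ otherwise. The robust entropy tends to $p\ln2$.

For admissible $\phi$, put $t=\phi(\{b\})\in[0,1]$. Then $\phi(\{a,d\})+t\le\phi(\{a,b\})+\phi(\{b,d\})\le2$. Equality holds for weights $1-t,\,1-t,\,t$ on $\{a\},\{d\},V$. Consequently

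$$\mathcal E(\Pi)=\max_{0\le t\le1}\big[p\ln(2-t)+(1-p)\ln t\big]=\begin{cases}0,&p\le1/2,\\ \ln2+p\ln p+(1-p)\ln(1-p),&p>1/2.\end{cases}$$

## 4 Dependence on the Perturbation Graph

Call $G$ *collapsible* if each weakly connected component equals $in(z)$ for some token $z$. The robust version of the minimax Type II error loss of Huang et al. is

$$\gamma_n(\alpha)=\inf\ \sup_{\rho\in\Delta(\Omega)}\big[\beta(\mathcal P_\rho)-\beta_\alpha^*(\rho)\big],$$

where the infimum is over model-agnostic watermarks of level $\alpha$.

**Theorem 4.1.** *(i) If $G$ is collapsible, then $h^*=0$. For all $n$, $\alpha$ and $h\le h_{\max}$, we have $\gamma_n(\alpha)\le1/e$ and $\beta_n(h,\alpha)\le\exp(-\alpha e^{nh})$.*

*(ii) If $G$ is not collapsible, then $h^*>0$, and $\gamma_n(\alpha)\to1-\alpha$ as $n\to\infty$ for every $\alpha\in(0,1)$.*

The next result shows that the critical entropy need not shrink as the vocabulary grows.

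**Theorem 4.2.** *(i) If $|in(z)|\le D$ for all $z$, then $h^*\le\ln D$.*

*(ii) Let $G$ be undirected with $|in(z)|=D$ for all $z$. Suppose its adjacency matrix, divided by $D$, has norm at most $\theta\in(0,1)$ on the vectors that sum to zero. Then*

$$h^*\ge\max\Big\{2\ln\frac1\theta-0.578,\ \ (1-\theta^2)\ln2\Big\}-\frac{3D^2}{k\theta^6}.$$

The proofs are in Appendices D and E.

**Remark 4.3 (Random synonym graphs).** Fix $d\ge3$. With probability tending to one as $k\to\infty$, the nontrivial eigenvalues of a random $d$-regular graph have absolute value at most $2\sqrt{d-1}+o(1)$ (Friedman, 2008). After adding loops, we may take $D=d+1$ and $\theta=(1+2\sqrt{d-1})/D+o(1)$. Then $\theta^2\le\min\{4.5/D,\,0.92\}+o(1)$, so with probability tending to one,

$$\max\{\ln D-2.1,\ 0.05\}\le h^*\le\ln D.$$

Three synonyms per token thus create a threshold that stays bounded away from zero on large vocabularies.

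## 5 An Attack by Detector Queries

Problem 2.1 lets the user choose the worst perturbation, as if the user knew $R$. For token-by-token generators, access to the detector is enough.

Call a watermark on the critical ensemble *sequential* if $B_i$ is independent of $(R,X_1,\dots,X_{i-1})$ for each $i$. This holds whenever the generator uses only the key, its own randomness, and the next-token distributions seen so far.

**Theorem 5.1.** *For each $\delta\in(0,1)$ there is an algorithm that receives $X$, makes $O(kn^3\delta^{-2}\ln k)$ membership queries to $R$, and returns $Y\in out(X)$. For every sequential model-agnostic watermark of level $\alpha$ on the critical ensemble, it achieves $\mathbb P(Y\in R)\le\alpha+\delta$.*

The algorithm needs only $G$ and $\mu$. It adapts the greedy tampering method of Mahloujifar and Mahmoody (2019) and is analyzed in Appendix F.

## 6 Conclusions

Under token-wise perturbations, the model-agnostic guarantees of Huang et al. (2023) extend exactly to the collapsible graphs. On every other graph, a detector without the model needs robust entropy above a positive threshold, and the required text length grows as the inverse square of the excess.

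Our constants depend on $G$, and the couplings in our upper bounds are not shown to be efficiently samplable. The lower bounds concern users who know or can query the detector. They do not rule out low-entropy watermarks against users whose edits are independent of the key.

## A Proof of Theorem 3.1

**Part (i).** Draw $B_1,\dots,B_n$, and then draw $(X,R)\sim\mathcal P_\rho$. The law of $R$ does not depend on $\rho$, so $R$ is independent of the $B_i$. Put

$$S=\{x:\ out(x)\subset R\}.$$

Detection survives every perturbation exactly when $X\in S$. Also $out(S)\subset R$.

The map $\phi(A)=\mu(out(A))$ is a coverage function, with weight $\mu(z)$ on $in(z)$, and $\phi^{\otimes n}(U)=\mu^{\otimes n}(out(U))$. By (3), Lemma A.1 below applies to $g_i=\mathbf 1_{B_i}$. Conditioning on $R$ gives

$$\mathbb P(X\in S)\le\mathbb P\Big(S\cap\prod_iB_i\ne\emptyset\Big)\le\mathbb E\,\mu^{\otimes n}(out(S))\le\mathbb E\,\mu^{\otimes n}(R)\le\alpha.$$

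By (2), $\rho\in\mathcal Q_n^h$ whenever $\sum_if(B_i)\ge nh$. The variables $f(B_i)\in[0,\ln k]$ have mean $h^*$, so Hoeffding's inequality gives the second claim.

**Part (ii).** Put $\epsilon=(h-h^*)_+$ and $\xi_i=f(B_i)-h^*$. Part (i) implies

$$\big(1-\beta_n(h,\alpha)\big)\ \mathbb P\Big(\sum_{i=1}^n\xi_i\ge n\epsilon\Big)\le\alpha.\tag{6}$$

We first check that $\xi_i$ is not constant. Choose $z$ with $\mu(z)>0$, and take $A=V\setminus in(z)$ in (3). Since $z\notin out(A)$, we get $\pi\{B\subset in(z)\}\ge\mu(z)$. Thus $f(B_i)=0<h^*$ with positive probability.

It follows that there is $c\in(0,1)$ with

$$\mathbb P(\xi_1+\dots+\xi_\ell\ge c\sqrt\ell)\ge c\qquad\text{for all }\ell\ge1.$$

For large $\ell$ this is a consequence of the central limit theorem. For the finitely many remaining $\ell$, it holds because $\xi_i$ takes a positive value with positive probability.

Suppose $\epsilon\le c$. Split the positions into at most $1+2n\epsilon^2/c^2$ blocks, each of length $\ell\le c^2/\epsilon^2$, using one block if $\epsilon=0$. The blocks are independent, and each has sum at least $c\sqrt\ell\ge\epsilon\ell$ with probability at least $c$. By (6),

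$$1-\beta_n(h,\alpha)\le\alpha\,c^{-1-2n\epsilon^2/c^2}.$$

If $\epsilon>c$, the detection probability on any model is at most $\mathbb P(R\ne\emptyset)\le\alpha k^n\le\alpha k^{n\epsilon^2/c^2}$. Both bounds have the required form. ∎

### A.1 Supporting lemma

**Lemma A.1 (Tensorization).** *Let $\phi$ be a coverage function on $V$ with weights $\lambda_A$. Let $g_1,\dots,g_n:V\to[0,\infty)$ be independent random functions with $\mathbb E\max_{x\in B}g_i(x)\le\phi(B)$ for all $B\subset V$. Then for every $F:V\to[0,\infty)$,*

$$\mathbb E\max_xg_i(x)F(x)\le\sum_A\lambda_A\max_{x\in A}F(x),\tag{7}$$

*and for every $U\subset\Omega$,*

$$\mathbb E\max_{x\in U}\prod_ig_i(x_i)\le\phi^{\otimes n}(U).$$

*Proof.* We have $\max_xg_i(x)F(x)\le\int_0^\infty\max_{x:F(x)>t}g_i(x)\,dt$. The expectation of the right side is at most $\int_0^\infty\phi(\{F>t\})\,dt$, which equals the right side of (7).

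For the second claim we use induction on $n$. The case $n=1$ is the hypothesis. For $n>1$, let

$$U_A=\{x'\in V^{n-1}:\ (x',a)\in U\text{ for some }a\in A\}.$$

Condition on $g_1,\dots,g_{n-1}$, and apply (7) to $g_n$ and $F(a)=\max_{x'\in U_{\{a\}}}\prod_{i<n}g_i(x'_i)$. This gives

$$\mathbb E\max_{x\in U}\prod_ig_i(x_i)\le\sum_A\lambda_A\,\mathbb E\max_{x'\in U_A}\prod_{i<n}g_i(x'_i)\le\sum_A\lambda_A\,\phi^{\otimes(n-1)}(U_A)=\phi^{\otimes n}(U).\qquad∎$$

## B Proof of Theorem 3.3

Fix a minimizer $\psi$ in (4), with weights $\lambda_A$. Put

$$m=\max_z\psi(in(z)),\qquad C_0=m\ln k+\ln^2(ek).$$

Then

$$\psi(B)\ge m+f(B)-h^*\qquad\text{for all nonempty }B\subset V.\tag{8}$$

Let $\epsilon=h-h^*$ and $t=\epsilon/C_0$. Since $\epsilon\le\ln k$, we have $t\le1$. Take the admissible coverage function $\phi_t$ from Lemma B.4 below. It does not depend on the model.

Given $\rho$, let $v$ solve (1) at level $e^{-nh}$. Then $e^{nh}v$ is a packing. Since $v(U)\le1$, Lemma B.4 gives

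$$\phi_t(U)\ge e^{n(t\epsilon-C_0t^2/2)}\,v(U)^t\ge e^{n\epsilon^2/(2C_0)}\,v(U)\qquad\text{for all }U\subset\Omega.$$

Lemma B.1 now proves the theorem with $C'=2C_0$. ∎

### B.1 Supporting lemmata

**Lemma B.1 (From coverage functions to watermarks).** *Let $\phi$ be an admissible coverage function on $\Omega$. There is a model-agnostic watermark of level $\alpha$ such that*

$$\beta(\mathcal P_\rho)\le1-v(\Omega)+e^{-a}$$

*whenever $a\ge0$ and $0\le v\le\rho$ satisfy $\alpha\phi(U)\ge a\,v(U)$ for all $U$.*

*Proof.* Write $\Lambda_A$ for the weights of $\phi$. Select each $A\subset\Omega$ independently with probability $1-e^{-\alpha\Lambda_A}$. Let $S$ be the union of the selected sets, and let $R=out(S)$. Then

$$\mathbb P(S\cap U\ne\emptyset)=1-e^{-\alpha\phi(U)}.$$

Taking $U=in(z)$ shows that $\mathbb P(z\in R)\le\alpha$.

By the finite form of Strassen's theorem (Strassen, 1965), which also follows from max-flow min-cut, $X\sim\rho$ can be coupled with $S$ so that

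$$\mathbb P(X\notin S)=\max_{U\subset\Omega}\big[\rho(U)-\mathbb P(S\cap U\ne\emptyset)\big].$$

Put $u=v(U)\in[0,1]$. Since $\rho(U)\le1-v(\Omega)+u$, the bracket is at most $1-v(\Omega)+(u-1+e^{-au})$. The last term is convex in $u$, with endpoint values $0$ and $e^{-a}$. Finally, $X\in S$ implies $out(X)\subset R$. ∎

For $T\in\Delta(V)$, define

$$J(T)=\inf_{\sigma\in\Delta(V)}\sum_xT(x)\ln\frac1{\sigma(out(x))}.$$

**Lemma B.2.** *Let $w$ be a packing on $\Omega$ with $w(U)>0$. Let $T_1,\dots,T_n$ be the marginals of the distribution $w\mathbf 1_U/w(U)$. Then $\ln w(U)\le\sum_iJ(T_i)$.*

*Proof.* Let $X$ have this distribution. For any product distribution $\sigma=\sigma_1\otimes\dots\otimes\sigma_n$,

$$w(U)\ \mathbb E\prod_i\sigma_i(out(X_i))\le\sum_xw(x)\sigma(out(x))=\sum_z\sigma(z)w(in(z))\le1.$$

Take logarithms, apply Jensen's inequality, and optimize each $\sigma_i$. ∎

**Lemma B.3.** *For every $T\in\Delta(V)$ and $s>0$,*

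$$\sum_A\lambda_AT(A)^s\ge m+J(T)-h^*-C_0s.$$

*Proof.* Put $q(x)=T(x)\ln(e/T(x))$, with $q(x)=0$ when $T(x)=0$. We claim that every $B\subset V$ satisfies

$$\psi(B)\ge m\mathbf 1\{B\ne\emptyset\}+J(T)-h^*-\sum_{x\notin B}q(x).\tag{9}$$

For $B=\emptyset$, the choice $\sigma=T$ gives $J(T)\le\sum_xq(x)$, and (9) follows from $h^*\ge0$.

For $B\ne\emptyset$, the dual of the program defining $f(B)$ gives $\sigma_B\in\Delta(V)$ with $\sigma_B(out(x))\ge e^{-f(B)}$ for all $x\in B$. Take $\sigma=T(B)\sigma_B+\sum_{x\notin B}T(x)\delta_x$. Using $y\ln(1/y)\le1-y$, we obtain

$$J(T)\le T(B)f(B)+T(B)\ln\frac1{T(B)}+\sum_{x\notin B}T(x)\ln\frac1{T(x)}\le f(B)+\sum_{x\notin B}q(x).$$

Together with (8), this proves (9).

Apply (9) to $B=\{x:T(x)^s>u\}$ and integrate over $u\in[0,1]$. The result is

$$\sum_A\lambda_A\max_{x\in A}T(x)^s\ge m\max_xT(x)^s+J(T)-h^*-\sum_xq(x)\big(1-T(x)^s\big).$$

The left side is at most $\sum_A\lambda_AT(A)^s$. On the right side, $\max_xT(x)^s\ge k^{-s}\ge1-s\ln k$, and

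$$\sum_xq(x)\big(1-T(x)^s\big)\le s\sum_xT(x)\ln^2\frac e{T(x)}\le s\ln^2(ek).$$

The last step is Jensen's inequality for $y\mapsto\ln^2(ey)$, which is increasing and concave on $[1,\infty)$. ∎

**Lemma B.4.** *For each $t>0$ there is an admissible coverage function $\phi_t$ on $\Omega$ such that, for every packing $w$ on $\Omega$ and every $U\subset\Omega$,*

$$\phi_t(U)\ge w(U)^t\exp\big(-n(h^*t+C_0t^2/2)\big).$$

*Proof.* Let $\Omega_{i,A}=\{x\in\Omega:x_i\in A\}$. On the finite-dimensional space of functions $F:2^\Omega\to\mathbb R$, define

$$(LF)(U)=\sum_{i=1}^n\sum_A\lambda_AF(U\cap\Omega_{i,A})-nmF(U).$$

The matrix $L+nm\,\mathrm{Id}$ has nonnegative entries. Hence $e^{tL}$ preserves pointwise inequalities for all $t\ge0$.

Let $I(U)=\mathbf 1\{U\ne\emptyset\}$ and $\phi_t=e^{tL}I$. Expanding the exponential gives

$$\phi_t(U)=e^{-tnm}\sum_{r\ge0}\frac{t^r}{r!}\sum_{(i_1,A_1),\dots,(i_r,A_r)}\Big(\prod_{j=1}^r\lambda_{A_j}\Big)\,\mathbf 1\Big\{U\cap\bigcap_{j=1}^r\Omega_{i_j,A_j}\ne\emptyset\Big\}.$$

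Thus $\phi_t$ is a coverage function. For $U=in(z)$, the indicator vanishes unless every $A_j$ meets $in(z_{i_j})$. Therefore

$$\phi_t(in(z))\le\exp\Big(-tnm+t\sum_i\psi(in(z_i))\Big)\le1,$$

and $\phi_t$ is admissible.

Now fix a packing $w$. For $s\ge0$, define

$$F_s(U)=w(U)^s\exp\big(-n(h^*s+C_0s^2/2)\big)\quad\text{if }w(U)>0,$$

and $F_s(U)=0$ otherwise. Suppose $w(U)>0$ and $s>0$, and let $T_i$ be as in Lemma B.2. Since $w(U\cap\Omega_{i,A})=w(U)T_i(A)$, Lemmas B.3 and B.2 give

$$(LF_s)(U)=F_s(U)\sum_i\Big(\sum_A\lambda_AT_i(A)^s-m\Big)\ge F_s(U)\big(\ln w(U)-nh^*-nC_0s\big)=\partial_sF_s(U).$$

If $w(U)=0$, both $(LF_s)(U)$ and $\partial_sF_s(U)$ vanish. Consequently, for $0<s<t$,

$$\frac d{ds}\,e^{(t-s)L}F_s=e^{(t-s)L}(\partial_sF_s-LF_s)\le0.$$

Since $F_s$ is continuous on $[0,t]$, we conclude that $F_t\le e^{tL}F_0\le e^{tL}I=\phi_t$. ∎

## C Proof of Theorem 3.7

The feasible set of (5) is a compact polytope in the variables $\lambda_A$ and $w_T(x)$. The objective is concave and upper semicontinuous. Unit weight on $V$, together with $w_T=T$, is feasible and has value $0$. So there is a maximizer $(\phi^*,(w_T^*))$, and each $w_T^*$ is positive on the support of $T$.

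Under any watermark, the pairs $(T_i,X_i)$ are i.i.d. By the law of large numbers,

$$Z_n:=\frac1n\sum_i\ln\frac{w^*_{T_i}(X_i)}{T_i(X_i)}\longrightarrow\mathcal E(\Pi)\quad\text{in probability.}\tag{10}$$

**Upper bound.** Let $r<r'<\mathcal E(\Pi)$. The coverage function $(\phi^*)^{\otimes n}$ is admissible. Fix $T_1,\dots,T_n$ and put $w=\bigotimes_iw^*_{T_i}$.

Apply Lemma A.1 to $g_i=k\,w^*_{T_i}(a_i)\mathbf 1_{\{a_i\}}$, where the $a_i$ are independent uniform tokens. Since $\mathbb E\max_{x\in B}g_i(x)=w^*_{T_i}(B)\le\phi^*(B)$, the lemma gives $w(U)\le(\phi^*)^{\otimes n}(U)$ for all $U$.

Lemma B.1 therefore applies with $v=\rho\,\mathbf 1\{w\ge e^{nr'}\rho\}$ and $a=e^{n(r'-r)}$. Averaging over the model and using (10),

$$\mathbb E\,\beta(\mathcal P_\rho)\le\mathbb P(Z_n<r')+\exp(-e^{n(r'-r)})\longrightarrow0.$$

**Lower bound.** Put $g_T=T/w_T^*$ on the support of $T$, and $g_T=0$ elsewhere. First-order optimality in (5) says that every feasible point satisfies

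$$\sum_T\Pi(T)\sum_xg_T(x)w_T(x)\le1.$$

Given admissible weights $\lambda$, form $w_T$ by placing each mass $\lambda_A$ at a maximizer of $g_T$ in $A$. This is feasible in (5). Writing $c_A=\sum_T\Pi(T)\max_{x\in A}g_T(x)$, we obtain

$$\max\Big\{\sum_A\lambda_Ac_A:\ \lambda\ge0,\ \sum_{A:\,z\in out(A)}\lambda_A\le1\ \ \forall z\Big\}\le1.$$

By linear programming duality, some $\sigma\in\Delta(V)$ satisfies $c_A\le\sigma(out(A))$ for all $A$.

Take any model-agnostic watermark of level $e^{-nr}$. The set $S=\{x:out(x)\subset R\}$ is independent of the $T_i$. As in Appendix A, Lemma A.1 gives

$$\mathbb E\big[\mathbf 1\{X\in S\}e^{-nZ_n}\big]\le\mathbb E\max_{x\in S}\prod_ig_{T_i}(x_i)\le\mathbb E\,\sigma^{\otimes n}(R)\le e^{-nr}.$$

For $\mathcal E(\Pi)<r'<r$, it follows that $\mathbb P(X\in S)\le\mathbb P(Z_n>r')+e^{-n(r-r')}$. This bound does not depend on the watermark, and it tends to $0$ by (10). ∎

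## D Proof of Theorem 4.1

**Part (i).** Each component has mass at most $1$ under any packing, and each $in(z)$ lies in one component. The argument of Example 2.6 therefore gives $h^*=0$.

Partition $\Omega$ into products of components, and let $\phi(U)$ count the parts that meet $U$. This coverage function is admissible. Each part equals $in(z)$ for some string $z$. Hence a solution $v$ of (1) at level $\kappa$ satisfies $v(U)\le\kappa\phi(U)$. Lemma B.1 gives

$$\beta(\mathcal P_\rho)\le\beta_\kappa^*(\rho)+e^{-\alpha/\kappa}.$$

The choices $\kappa=\alpha$ and $\kappa=e^{-nh}$ prove the two bounds.

**Part (ii).** We first show that $h^*=0$ forces $G$ to be collapsible. If $h^*=0$, then (8) gives, for every $x\in in(z)$,

$$m\le\psi(\{x\})\le\psi(in(z))\le m.$$

So every set $A$ with $\lambda_A>0$ that meets $in(z)$ contains all of $in(z)$. Both ends of an edge $(x,z)$ lie in $in(z)$, and hence every such $A$ is a union of components.

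For a component $K$ and $x\in K$, it follows that $\psi(K)=\psi(\{x\})=m$. Then (8) gives $f(K)=0$, so $K\subset in(z)$ for some $z$. Since $in(z)$ lies in one component, $K=in(z)$.

Thus a graph that is not collapsible has $h^*>0$. Once $e^{-nh^*/2}\le\alpha$, every $\rho\in\mathcal Q_n^{h^*/2}$ has $\beta_\alpha^*(\rho)=0$. Averaging the loss over the critical ensemble and applying Theorem 3.1(i), we get

$$\gamma_n(\alpha)\ge1-\alpha-\exp\Big(-\frac{n(h^*)^2}{2\ln^2k}\Big).$$

Taking $R=\Omega$ with probability $\alpha$, and $R=\emptyset$ otherwise, shows that $\gamma_n(\alpha)\le1-\alpha$. ∎

## E Proof of Theorem 4.2

**Upper bound.** Let $(\pi,\mu)$ be feasible in (3). Average its constraints over a random set $A$ that contains each token independently with probability $1-e^{-t}$. This gives $\mathbb E_\pi e^{-t|B|}\ge e^{-tD}$ for every $t>0$. The identity $\ln y=\int_0^\infty(e^{-t}-e^{-ty})\,dt/t$ then yields

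$$\mathbb E_\pi f(B)\le\mathbb E_\pi\ln|B|\le\ln D.$$

**Lower bound.** Let $\mu$ be uniform, and let $M$ be the adjacency matrix divided by $D$. For nonempty $A$, put $a=\mu(A)$. The function $M\mathbf 1_A$ is supported on $out(A)$. Under $\mu$ it has mean $a$ and second moment at most $a^2+\theta^2a(1-a)$. Cauchy–Schwarz gives the bound of Tanner (1984),

$$\mu(out(A))\ge\frac a{a+\theta^2(1-a)}.$$

Let $N$ be geometric, with $\mathbb P(N=j)=\theta^2(1-\theta^2)^{j-1}$ for $j\ge1$. Let $B$ be the set of values of $N$ independent uniform tokens. Then

$$\mathbb P(B\cap A\ne\emptyset)=1-\mathbb E(1-a)^N=\frac a{a+\theta^2(1-a)},$$

so the law of $B$ is feasible in (3).

Two independent uniform tokens share an out-neighbor with probability at most $D^2/k$. If no two of the $N$ draws do so, then $\mathbf 1_B$ is a packing and $f(B)=\ln N$. Using $\mathbb EN^3\le6\theta^{-6}$, we obtain

$$h^*\ge\mathbb E\ln N-\frac{D^2}k\,\mathbb E\Big[\binom N2\ln N\Big]\ge\mathbb E\ln N-\frac{3D^2}{k\theta^6}.$$

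It remains to bound $\mathbb E\ln N$. First, $\mathbb E\ln N\ge\mathbb P(N\ge2)\ln2=(1-\theta^2)\ln2$. Second, a sum $W$ of $N$ independent standard exponential variables is exponential with mean $\theta^{-2}$. Jensen's inequality, conditional on $N$, gives

$$\mathbb E\ln N\ge\mathbb E\ln W=2\ln(1/\theta)-\gamma_{\rm E},$$

where $\gamma_{\rm E}<0.578$ is Euler's constant. ∎

## F Proof of Theorem 5.1

For a prefix $y_{\le i}$, let $p(y_{\le i})$ be the probability, given $R$, that completing it with i.i.d. tokens from $\mu$ produces a string in $R$. For the empty prefix, $\mathbb E\,p(\emptyset)\le\alpha$. For a complete string, $p(y)=\mathbf 1\{y\in R\}$.

At step $i$, the algorithm estimates $p(Y_{<i},y)$ for each $y\in out(X_i)$ from $N$ fresh random completions. It takes as $Y_i$ a token with the smallest estimate. By Hoeffding's lemma, the largest estimation error in this step has expectation at most $\sqrt{\ln(2k)/(2N)}$. Writing $F(x)=\min_{y\in out(x)}p(Y_{<i},y)$, we get

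$$\mathbb E\,p(Y_{\le i})\le\mathbb E\,F(X_i)+\sqrt{2\ln(2k)/N}.$$

The watermark is sequential, so $B_i$ is independent of $(R,Y_{<i})$. Since $X_i\in B_i$, inequality (7) with the coverage function $\mu(out(\cdot))$ gives

$$\mathbb E\big[F(X_i)\mid R,Y_{<i}\big]\le\sum_z\mu(z)\max_{x\in in(z)}F(x)\le\sum_z\mu(z)\,p(Y_{<i},z)=p(Y_{<i}).$$

Summing over $i$ yields $\mathbb P(Y\in R)\le\alpha+n\sqrt{2\ln(2k)/N}$. Take $N=\lceil2n^2\delta^{-2}\ln(2k)\rceil$. The algorithm then makes at most $nkN=O(kn^3\delta^{-2}\ln k)$ queries. ∎
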